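# The Small-Signal Speed Limit of Compact Neural Networks for Total Variation Denoising and Trend Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mohammadi's compact projection network solves total variation denoising and trend filtering with one saturating activation unit per penalized difference. For a signal of length $n$ and differences of order $m$, its Euler iteration needs on the order of $n^{2m}$ steps to follow a small change of the input. Momentum and operator splitting reduce this to about $n^m$. This paper determines the best exponent for time-invariant networks with the same number of saturating units. The remaining circuitry may be of any size, provided that it is smooth near equilibrium. Under mild regularity conditions, every such network has a worst-case small-signal settling time of $\Omega(\sqrt n)$ iterations. For every fixed $m$, this bound is attained up to a polylogarithmic factor by adding one linear filter with $O(n\log^2 n)$ states, which does not depend on the data. With a simple safeguard, the new network converges globally, and its asymptotic convergence factor is at most $1-n^{-1/2}(\log n)^{-C}$ for almost every signal.

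**Index Terms**—Fused lasso, lower bound, projection neural network, settling time, trend filtering.

## I. Introduction

Many signals are denoised by penalizing their differences. The corresponding problem is

$$\min_x\ \tfrac12\|x-y\|^2+\lambda\|Dx\|_1 \tag{1}$$

where $y\in\mathbb R^n$ is the observation, $\lambda>0$, and $D\in\mathbb R^{k\times n}$, $k=n-m$, takes differences of order $m$. The case $m=1$ is total variation denoising, from which the fused lasso signal approximator (FLSA) follows by soft thresholding [1]. The cases $m\ge2$ are trend filtering [2], [3].

Mohammadi [4] proposed a recurrent network for the FLSA whose version for (1) is

$$\frac{dz}{dt}=P(z+Dx)-z,\qquad x=y-D^Tz \tag{2}$$

where $P$ clips each entry to $[-\lambda,\lambda]$. Its only nonlinear components are $k$ saturating units, and it converges exponentially. The convergence can be slow, however, since the condition number $\kappa$ of $DD^T$ has order $n^{2m}$. This raises the question of how fast a network with $k$ saturating units can be made.

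Accelerated projected gradient [5] and the alternating direction method of multipliers (ADMM) [6] also use $k$ saturations per iteration. Their guarantees scale as $\sqrt\kappa\asymp n^m$. Sharper local rates are available once the active set is identified [7], but they depend on that set. For quadratic problems with equality constraints, Zhang and White [8] accelerated ADMM to $\kappa^{1/4}$ iterations under additional spectral assumptions, and showed that the worst case remains $\sqrt\kappa$. The optimality of $\sqrt\kappa$ on general quadratics has also been explained by viewing an algorithm as a feedback loop and solving an analytic interpolation problem [9], [10]. That viewpoint is adopted below. The difference is that the uncertainty here is the set of saturated units, rather than an interval of scalar gains.

Direct and active-set solvers [11]–[13] can finish exactly, but they branch on the data and lie outside the network model. Among lower bounds for recurrent systems, the closest in method is that of Olshevsky and Tsitsiklis [14], who linearized smooth averaging rules at equilibrium. Their bound requires nearest-neighbor wiring and one state per node. Neither restriction is imposed here.

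In this paper, speed is measured by the *small-signal settling time*: the number of iterations that a network at rest needs to follow an infinitesimal step of its input, in the worst case over operating points. For each fixed $m$, the contributions are the following.

1) Every solver of (1) with $k$ saturating units, in the sense of Section II, has small-signal settling time $\Omega(\sqrt n)$. Its states, wiring, and gains are unrestricted.
2) A network built from $k$ saturating units and linear elements has small-signal settling time $\sqrt n(\log n)^{O(1)}$. This is $\kappa^{1/(4m)}$ up to logarithms. For piecewise linear trend filtering, the exponent of $n$ thus falls from $4$ for (2), and $2$ for the accelerated methods, to the optimal value $1/2$.
3) A safeguard makes this network globally convergent without changing its small-signal response. The fast rate holds eventually for almost every $y$. No improvement is claimed for the length of the initial transient.

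Section II defines the model, and Section III proves the lower bound. Section IV constructs the fast network and establishes its stability. Section V treats related problems, Section VI counts components, and Section VII concludes the paper.

## II. Neurodynamic Model

Throughout, $m$ is fixed and $n$ is sufficiently large in terms of $m$. The positive constants $c$, $C$, and those hidden in $\lesssim$ and $O(\cdot)$ depend only on $m$. Norms are Euclidean or spectral, and $\Delta f(i)=f(i+1)-f(i)$.

The solution $x^*$ of (1) and its unique dual vector $z^*$ are characterized by

$$x=y-D^Tz,\qquad z=P(z+4^{-m}Dx) \tag{3}$$

where any positive number could replace $4^{-m}$. The input $y$ is *nondegenerate* if $(Dx^*)_i\ne0$ whenever $|z_i^*|=\lambda$. All inputs outside finitely many hyperplanes are nondegenerate.

Near a nondegenerate input, the free set $S=\{i:|z^*_i|<\lambda\}$ is constant and $x^*$ is affine. Its Jacobian is the orthogonal projector $\Pi_S$ onto $\ker D_S$, where $D_S$ consists of the rows of $D$ indexed by $S$. For a square matrix $M$, the principal submatrix on $S$ is written $M_{SS}$.

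*Definition 1 (Network):* A network with $K$ saturating units is a recursion

$$\begin{aligned}v_t&=V(\xi_t,y)\in\mathbb R^K,& u_t&=P(v_t),\\ \xi_{t+1}&=F(\xi_t,u_t,y),& x_t&=G(\xi_t,u_t,y)\end{aligned} \tag{4}$$

whose state $\xi$ has any finite dimension. It is *admissible* if there is a continuous map $y\mapsto\xi^*(y)$ such that:

1) $\xi^*(y)$ is an equilibrium with output $x^*(y)$;
2) $V$, $F$, and $G$ are continuously differentiable in all their arguments near each of these equilibria;
3) for a dense set of inputs, no entry of $V(\xi^*(y),y)$ equals $\pm\lambda$.

A nondegenerate input with the property in 3) is called *regular*.

*Definition 2 (Settling Time):* Let $y$ be regular. Start an admissible network at $\xi^*(y)$, drive it with a constant input $y'$, and let $X_t(y)$ be the Jacobian of $x_t$ with respect to $y'$ at $y'=y$. Put

$$E(t)=\sup_{y\ \mathrm{regular}}\|X_t(y)-\Pi_{S(y)}\|.$$

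The network is a *solver* if $E(t)\to0$. Its small-signal settling time $T(\varepsilon)$ is the least $t$ such that $E(t')\le\varepsilon$ for all $t'\ge t$. A solver is *compact* if $K=k$.

Compactness thus limits the saturating units and leaves the number of states free. Time is counted in passes through the saturating layer, because an ordinary differential equation can be sped up by merely rescaling time.

The Euler iteration of (2) with a stable step is a compact solver. When no unit is saturated, it is gradient descent with Hessian $DD^T$, so that $T(1/4)\gtrsim\kappa$. ADMM and projected gradient with constant momentum also have the form (4) with $K=k$, since soft thresholding is the map $v\mapsto v-P(v)$.

## III. Lower Bound

Two lemmas are needed. The first shows that the units of a compact solver must signal the individual constraints, although this was not assumed.

Let $y_0=\lambda D^T\mathbf 1$. For $\theta\in\{0,1\}^K$, let $Y_t(\theta)$ be the step response given by the chain rule when the units have slopes $\theta$ and the derivatives of $V,F,G$ are frozen at the equilibrium for $y_0$. Each iteration passes through the units once. Hence, the entries of $Y_t(\theta)$ are polynomials in $\theta$ of degree at most $t+1$.

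*Lemma 1:* For every solver, there is an injective map $S\mapsto\theta(S)\in\{0,1\}^K$ on the subsets of $\{1,\dots,k\}$ such that

$$\|Y_t(\theta(S))-\Pi_S\|\le E(t)\quad\text{for all }t. \tag{5}$$

In particular, $K\ge k$. If $K=k$, then $\theta(S)$ is the indicator vector of $S$, up to a fixed permutation of the coordinates and complementation of some of them.

*Proof:* Given $S$, consider the inputs $y=x+D^Tz$ with $|z_i|<\lambda$ and $(Dx)_i=0$ on $S$, and with $z_i=\lambda$ and $(Dx)_i>0$ off $S$. They are nondegenerate with free set $S$. Since $\mathbb R^n=\ker D_S\oplus\operatorname{range}D_S^T$ and $D$ has full row rank, they form an open set whose closure contains $y_0$.

This set therefore contains a sequence of regular inputs that tends to $y_0$ and has a common slope vector $\theta(S)$. Passing to the limit for fixed $t$ gives (5). The projectors $\Pi_S$ are distinct and $E(t)\to0$, so the map is injective.

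Let $K=k$, so that the map is bijective, and write $\Theta=\operatorname{diag}\theta$. For small $w$, the transfer function of the frozen linear system has the form

$$(1-w)\sum_tY_t(\theta)w^t=Q_{22}+Q_{21}(I-\Theta Q_{11})^{-1}\Theta Q_{12}$$

where the matrices $Q_{ij}(w)$ do not depend on $\theta$, and $Q_{11}(0)=0$. The transfer functions for $\theta$ and $\theta'$ differ by

$$Q_{21}(I-\Theta Q_{11})^{-1}(\Theta-\Theta')(I-Q_{11}\Theta')^{-1}Q_{12}.$$

If $\theta(S)$ and $\theta(S')$ differ in one coordinate, this matrix has rank at most one. By (5), both power series converge for $|w|<1$, so the $2\times2$ minors of their difference vanish on that whole disc. Abel's theorem, applied as $w\uparrow1$, shows that $\Pi_S-\Pi_{S'}$ has rank one.

A symmetric matrix of rank one is semidefinite. The ranges of the two projectors are thus nested, and their dimensions differ by one. As the rows of $D$ are independent, $S$ and $S'$ differ in one element. The bijection $\theta(S)\mapsto S$ therefore preserves the edges of the Boolean cube. It is an automorphism of the cube, and every such automorphism has the stated form. ■

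The second lemma is the polynomial method, used here as in quantum query complexity [16].

*Lemma 2 [15]:* The average of a real polynomial of degree $d$ over the points of weight $j$ in $\{0,1\}^M$ is a polynomial $p(j)$ of degree at most $d$. If $b_1\le p(j)\le b_2$ for $j=0,\dots,M$, and $|p'|\ge a$ somewhere on $[0,M]$, then $d^2\ge aM/(a+b_2-b_1)$.

A discrete B-spline will be used twice. Let $\chi_{h,R}$ be the indicator of $\{0,\dots,h-1\}$ convolved $R$ times with the uniform distribution on that set. It is supported in $[0,(R+1)h)$ and has sum $h$. Its translates by multiples of $h$ add up to one, and

$$|\Delta^l\chi_{h,R}|\le(2/h)^l,\qquad 0\le l\le R. \tag{6}$$

*Theorem 1:* Every compact solver of (1) satisfies $T(1/4)\ge c\sqrt n$.

*Proof:* Let $a_i$ be the $i$th column of $D^T(DD^T)^{-1}$. It is first shown that many of these vectors are nearly parallel.

Extend $z\in\mathbb R^k$ by zero. Then $\langle a_i,D^Tz\rangle=z_i$ and $\|D^Tz\|=\|\Delta^mz\|$. A sequence $f$ supported on $n$ consecutive integers satisfies $\|f\|\le n\|\Delta f\|$. Thus,

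$$|z_i-z_j|\le|i-j|^{1/2}\|\Delta z\|\le|i-j|^{1/2}n^{m-1}\|D^Tz\|$$

which gives $\|a_i-a_j\|\le|i-j|^{1/2}n^{m-1}$.

Next, take for $z$ a translate of $\chi_{h,m}$ with $h=\lfloor k/(m+1)\rfloor$. Some entry $z_j$ is at least $1/(m+1)$, while $\|D^Tz\|\lesssim n^{1/2-m}$ by (6). Hence, $\|a_j\|\gtrsim n^{m-1/2}$. It follows that $\|a_i-a_j\|\le\|a_j\|/2$ on a set $\mathcal I$ of at least $cn$ indices. With $a=a_j/\|a_j\|$, one has $\langle a,a_i\rangle^2\ge\frac34\|a_i\|^2$ for $i\in\mathcal I$.

For $Z\subseteq\mathcal I$, put $S=\{1,\dots,k\}\setminus Z$. If $Z$ is empty, then $a^T\Pi_Sa=0$, since $a\perp\ker D$. Otherwise, $\ker D_S$ contains $a_i$ for some $i\in\mathcal I$, and so $a^T\Pi_Sa\in[\frac34,1]$.

Let $t=T(1/4)$. By Lemma 1, $a^TY_t(\theta(S))a$ is a polynomial of degree at most $t+1$ in the indicator of $Z$, and it lies within $1/4$ of $a^T\Pi_Sa$. Its average $p$ satisfies $p(0)\le\frac14$, $p(1)\ge\frac12$, and $-\frac14\le p\le\frac54$ on $\{0,\dots,|\mathcal I|\}$. Lemma 2 yields $t+1\ge\sqrt{|\mathcal I|/7}$. ■

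## IV. Fast Network and Its Stability Analysis

The proposed network feeds the increments of $z$ back through a linear filter.

*State Equation*

$$\begin{aligned}z_{t+1}&=P\big(z_t+4^{-m}Dx_t+\Gamma\psi_t\big)\\ \psi_{t+1}&=\Phi\psi_t+B(z_{t+1}-z_t)\end{aligned} \tag{7}$$

*Output Equation*

$$x_t=y-D^Tz_t. \tag{8}$$

With $W=I-4^{-m}DD^T$, the linearizations of (7) are governed by the principal submatrices of

$$M(w)=I-wW-w(1-w)\,\Gamma(I-w\Phi)^{-1}B. \tag{9}$$

The design task is to join $M(0)=I$ to $M(1)=4^{-m}DD^T$ so that all principal submatrices stay invertible on a disc of radius larger than one. This will be done with complex powers of a Laplacian.

### A. An Inequality for Sequences With Disjoint Supports

Let $N$ be the power of two with $n\le N<2n$. Let $\mathcal H\cong\mathbb R^N$ be the space of real sequences satisfying $f(i+N)=-f(i)$, with the inner product taken over $1,\dots,N$.

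On $\mathcal H$, the operator $\Delta$ is normal, and $A=\Delta^T\Delta/4$ has the eigenvalues $\sin^2((2l+1)\pi/2N)\in[N^{-2},1]$. The leading $k\times k$ block of $A^m$ is $4^{-m}DD^T$. Indeed, the $m$th difference of a sequence supported on $1,\dots,k$ occupies at most $n\le N$ consecutive places, so different periods do not interact. In particular, $\|W\|<1$.

*Lemma 3:* Consider a family of integer intervals that is invariant under translation by $N$ and covers each integer at most $C$ times. For $f\in\mathcal H$, with sums taken over one period of the family,

$$\sum_J(\operatorname{osc}_Jf)^2\lesssim\|f\|\,\|\Delta f\|$$

where $\operatorname{osc}_J=\max_J-\min_J$. If each interval has at least $h$ points, then

$$\sum_J\max_Jf^2\lesssim h^{-1}\|f\|^2+\|f\|\,\|\Delta f\|.$$

*Proof:* Real numbers satisfy $(a-b)^2\le2\big|a|a|-b|b|\big|$. Thus, $(\operatorname{osc}_Jf)^2$ is at most twice the variation of $f|f|$ on $J$. Likewise, $\max_Jf^2$ is at most the mean of $f^2$ on $J$ plus its variation on $J$. The increments of both $f|f|$ and $f^2$ are bounded by $(|f(i)|+|f(i+1)|)|\Delta f(i)|$. Summation and the Cauchy–Schwarz inequality complete the proof. ■

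The next lemma is the main estimate. It is in the spirit of fractional Hardy inequalities. What matters is that the bound is uniform in the supports and grows only as $1/\eta$.

*Lemma 4:* There is $C_0\ge1$, depending only on $m$, with the following property. Let $q\in\{1,\dots,m\}$ and $\eta=\frac12-|\sigma-q|>0$. If $f,\mu\in\mathcal H$ have disjoint supports, then

$$|\langle\mu,(\log A)f\rangle|\le\frac{C_0}{\eta}\,\|A^{\sigma/2}f\|\,\|A^{-\sigma/2}\mu\|. \tag{10}$$

*Proof:* *Step 1 (Reduction to one scale).* Write $f=\sum_{i\ge0}f_i$, where $f_i$ belongs to the eigenvalues of $A$ in $(4^{-i-1},4^{-i}]$. Then $\|\Delta^lf_i\|\le2^l2^{-il}\|f_i\|$. On the $i$th band, $\log A$ differs from $-i\log4$ by at most $\log4$. With $g_j=\sum_{i\ge j}f_i$, it follows that

$$|\langle\mu,(\log A)f\rangle|\lesssim\|A^{\sigma/2}f\|\,\|A^{-\sigma/2}\mu\|+\sum_{j=1}^{\log_2N}|\langle\mu,g_j\rangle|. \tag{11}$$

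Fix $j$, and put $h=2^j$, $g=g_j$, $R=q+1$, $Z=\operatorname{supp}\mu\subseteq\mathbb Z$, and

$$a_j=\sum_i2^{(j-i)q-|j-i|/2}\|f_i\|.$$

Steps 2–4 construct $e\in\mathcal H$ such that

$$e=g\ \text{ on }Z,\qquad\|e\|+h^R\|\Delta^Re\|\lesssim a_j. \tag{12}$$

*Step 2 (Local quantities).* For $p\in\mathbb Z$, let $I_p$ be the integer interval $[(p-R)h,(p+2R+1)h]$, and define

$$\alpha_p=\sum_{l=0}^{q-1}h^l\max_{I_p}|\Delta^l(f-g)|,\quad\beta_p=h^q\max_{I_p}|\Delta^qg|,\quad\gamma_p=h^R\max_{I_p}|\Delta^Rg|.$$

Write $[\alpha]=(h\sum_p\alpha_p^2)^{1/2}$, where $p$ runs over one period of length $N/h$. Lemma 3 gives

$$\big[\max\nolimits_{I_p}|\Delta^lf_i|\big]\lesssim2^{-il}\big(1+2^{(j-i)/2}\big)\|f_i\|,\qquad l\le R.$$

Summing over $i<j$ for $\alpha$, and over $i\ge j$ for $\gamma$, one obtains

$$[\alpha]+[\gamma]\lesssim a_j. \tag{13}$$

*Step 3 (Intervals with many zeros).* The following standard fact is used [17]. For integers $t_0<\dots<t_l$, the scaled divided difference $l!\,\varphi[t_0,\dots,t_l]$ is a convex combination of the values $\Delta^l\varphi(i)$, $t_0\le i\le t_l-l$, with weights independent of $\varphi$.

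Call $p$ *crowded* if $I_p$ contains at least $q$ points of $Z$. Let $p$ be crowded and $l<q$. Since $f$ vanishes on $Z$, some convex combination of the values of $\Delta^lf$ on $I_p$ is zero. The same combination of $\Delta^lg$ has modulus at most $h^{-l}\alpha_p$. Hence,

$$\max_{I_p}|\Delta^lg|\le h^{-l}\alpha_p+Ch\max_{I_p}|\Delta^{l+1}g|$$

and downward induction on $l$ gives

$$h^l\max_{I_p}|\Delta^lg|\lesssim\alpha_p+\beta_p+\gamma_p,\qquad0\le l\le R. \tag{14}$$

To bound $\beta_p$, let $p'$ be the first crowded index with $p'\ge p+3R+2$, which exists by periodicity. Let $J_p$ be the smallest interval containing $I_p$ and $I_{p'}$.

Each index interval $[p,p']$ contains at most $3R+3$ crowded indices. No index lies in more than $3R+3$ of these intervals, since the leftmost one containing it also contains the left ends of the others. Consequently, the $J_p$ have bounded overlap, and the map $p\mapsto p'$ has fibers of bounded size.

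Take the convex combinations of $\Delta^{q-1}g$ found above on $I_p$ and on $I_{p'}$, and subtract them. The two intervals are at least $h$ apart. The difference is therefore a nonnegative combination of values of $\Delta^qg$ on $J_p$, with total weight at least $h$. Its modulus is at most $h^{1-q}(\alpha_p+\alpha_{p'})$. Thus,

$$\beta_p\le\alpha_p+\alpha_{p'}+h^q\operatorname{osc}_{J_p}\Delta^qg.$$

Applying the first part of Lemma 3 to each $\Delta^qf_i$ with $i\ge j$ yields

$$[\beta\,\mathbf 1_{\rm crowded}]\lesssim[\alpha]+\sum_{i\ge j}2^{(j-i)(q+1/2)}\|f_i\|\lesssim a_j. \tag{15}$$

*Step 4 (Gluing).* For crowded $p$, set $e_p=g$. For any other $p$, let $e_p$ be the polynomial of least degree that interpolates $g$ on $Z\cap I_p$, or zero if this set is empty.

In the latter case, there are fewer than $q$ nodes, and $g=-(f-g)$ on them. The $l$th coefficient in Newton's interpolation formula is then at most $h^{-l}\alpha_p$ in modulus. Hence, $h^l\max_{I_p}|\Delta^le_p|\lesssim\alpha_p$ for $0\le l\le R$.

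Define $e(i)=\sum_p\chi_{h,R}(i-ph)\,e_p(i)$. Then $e\in\mathcal H$, and $e=g$ on $Z$. The $p$th summand and its $R$th difference are supported in $I_p$. The discrete Leibniz rule, together with (6) and (13)–(15), proves (12).

*Step 5 (Summation).* By (12), $|\langle\mu,g_j\rangle|=|\langle\mu,e\rangle|\lesssim a_jb_j$, where

$$b_j=\|(I+4^{jR}A^R)^{-1/2}\mu\|.$$

Both $\sigma$ and $R-\sigma$ exceed $1/2$. The sum $\sum_j(4^j\nu)^\sigma/(1+(4^j\nu)^R)$ is therefore bounded uniformly in $\nu>0$, and so

$$\sum_j4^{j\sigma}b_j^2\lesssim\|A^{-\sigma/2}\mu\|^2.$$

On the other hand, $2^{-j\sigma}a_j\le\sum_i2^{-\eta|j-i|}\,2^{-i\sigma}\|f_i\|$. Young's convolution inequality gives

$$\sum_j4^{-j\sigma}a_j^2\lesssim\eta^{-2}\|A^{\sigma/2}f\|^2.$$

The Cauchy–Schwarz inequality in (11) now yields (10). ■

### B. Design of the Filter

Put $L=1+\log N\ge2$. Let $\Omega$ be the set of all $s=\sigma+\mathrm i\tau$ that lie in the thin rectangle

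$$-1<\sigma<m+1,\qquad|\tau|<\pi/(2L)$$

or in one of the diamonds

$$|\sigma-q|+C_0|\tau|<\tfrac12,\qquad q=1,\dots,m.$$

This is a simply connected polygon with $O(1)$ vertices, symmetric about the real axis.

The next lemma resembles Šneiberg's theorem on the stability of invertibility along interpolation scales [18]. Its explicit form comes from the Mandelstam–Tamm argument [19].

*Lemma 5:* For every $s\in\Omega$ and every nonempty $S\subseteq\{1,\dots,N\}$, the least singular value of $(A^s)_{SS}$ is at least $N^{-2m-2}/L$.

*Proof:* Put $\Lambda=\log A$. Let $Q$ be the orthogonal projector onto $A^{\sigma/2}\mathbb C^S$, and let $\omega=\|(I-Q)\Lambda Q\|$. Adding a multiple of $I$ to $\Lambda$ does not change $\omega$, and the spectrum of $\Lambda$ lies in $[-2\log N,0]$. Hence, $\omega\le L-1$.

The orthogonal complement of the range of $Q$ is $A^{-\sigma/2}\mathbb C^{S^c}$, and $Q$ and $\Lambda$ are real. In a diamond, Lemma 4 therefore gives $\omega\le C_0/\eta$, so that $\omega|\tau|<1$. In the rectangle, $\omega|\tau|\le\frac\pi2(1-\frac1L)$. In both cases, $\omega|\tau|<\pi/2$ and $\cos(\omega\tau)\ge1/L$.

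Let $\varphi$ be a unit vector in the range of $Q$. Put $u(\tau)=e^{\mathrm i\tau\Lambda}\varphi$ and $p(\tau)=\|Qu(\tau)\|^2$. Then

$$|p'|=2\,|\operatorname{Re}\langle Qu,\mathrm i\Lambda(I-Q)u\rangle|\le2\omega\sqrt{p(1-p)}.$$

Thus, $\arccos\sqrt p$ is $\omega$-Lipschitz and vanishes at zero. It follows that $\|Qe^{\mathrm i\tau\Lambda}\varphi\|\ge\cos(\omega\tau)\ge1/L$.

Given a nonzero $f\in\mathbb C^S$, choose $g\in\mathbb C^S$ with $A^{\sigma/2}g=Qe^{\mathrm i\tau\Lambda}A^{\sigma/2}f$. Then $g\ne0$, and

$$g^*A^sf=\|A^{\sigma/2}g\|^2\ge\frac{\|A^{\sigma/2}g\|\,\|A^{\sigma/2}f\|}{L}\ge\frac{N^{-2m-2}}{L}\|g\|\,\|f\|.\qquad■$$

The rectangle alone would reproduce the classical time scale $n^m$. Because of the diamonds, only the passage from $s=0$ to $s=\frac12$ costs a power of $n$.

*Lemma 6:* The hyperbolic distance $d$ from $0$ to $m$ in $\Omega$ satisfies $e^d\le\sqrt n(\log n)^C$. Here, the metric of the unit disc has density $2/(1-|w|^2)$.

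*Proof:* The function $L^{-1}\log\frac{1+w}{1-w}$ maps the disc $|w|<\tanh(L/2)$ into the rectangle. It sends $0$ to $0$, and $t=\tanh(L/4)$ to $\frac12$. Since $t/\tanh(L/2)=(1+t^2)/2$, the Schwarz–Pick lemma bounds the distance from $0$ to $\frac12$ by

$$\log\frac{3+t^2}{1-t^2}\le\frac L2+\log4.$$

For $\sigma\in[\frac12,m]$, let $\eta$ be the distance from $\sigma$ to $\mathbb Z+\frac12$. The disc around $\sigma$ of radius $\max\{\pi/(2L),\eta/(2C_0)\}$ lies in $\Omega$. The hyperbolic density at $\sigma$ is thus $O(\min\{L,1/\eta\})$, and the segment $[\frac12,m]$ has length $O(\log L)$. Altogether, $d\le\frac12\log n+O(\log\log n)$. ■

From now on, $\rho=1-e^{-d}$, so that

$$\rho\le1-n^{-1/2}(\log n)^{-C}. \tag{16}$$

*Lemma 7:* There are real matrices $\Phi,B,\Gamma$, depending only on $n$ and $m$, such that:

1) $\Phi$ has spectral radius less than $\rho$;
2) the function (9) satisfies $\|M(w)_{SS}^{-1}\|\le n^C$ for all $|w|\le1/\rho$ and all nonempty $S\subseteq\{1,\dots,k\}$;
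3) the dimension of $\Phi$ and the cost of applying each of the three matrices are $O(n\log^2n)$.

*Proof:* Let $s(w)$ be the Riemann map from the unit disc onto $\Omega$ with $s(0)=0$ and $s'(0)>0$. By symmetry, it is real on the real axis, and $s(r_0)=m$ for $r_0=\tanh(d/2)$. Since $|s|<m+2$, the Schwarz lemma gives $r_0\ge\frac13$. Put $r_1=(1+r_0)/2$. Then $r_0/r_1=\rho$ and $1-r_1\ge n^{-C}$.

For each eigenvalue $\nu$ of $A$, the function $\nu^{s(w)}$ is now approximated on $|w|\le r_1$ by a rational function with geometrically clustered poles, as in [20].

By Schwarz reflection in the sides of $\Omega$, the map $s$ extends to the disc $|w|<4$ with $O(1)$ radial slits removed. The slits run outward from the preimages of the vertices. The extension is bounded by $C$ and is continuous up to each side of each slit. Hence, $|\nu^{s(w)}|\le n^C$ there. Cauchy's formula expresses $\nu^{s(w)}$ through integrals of the kernel $1/(\zeta-w)$ over the slits and the outer circle.

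Cut each slit into $O(\log n)$ pieces at the radii $r_1+2^l(1-r_1)$, $l\ge0$. On a piece with midpoint $\zeta_0$, one has $|\zeta-\zeta_0|\le|\zeta_0-w|/3$ for $|w|\le r_1$. Truncate the expansion

$$\frac1{\zeta-w}=\sum_{l\ge0}\frac{(\zeta_0-\zeta)^l}{(\zeta_0-w)^{l+1}}$$

after $O(\log n)$ terms, and do the same with the Taylor expansion on the outer circle. The result has degree $O(\log^2n)$ and no poles in $|w|\le r_1$. Its error can be made smaller than any prescribed power of $1/n$.

Averaging the approximant with its conjugate reflection makes its coefficients real. Adding a real affine function makes it exact at $0$ and $r_0$, and multiplies the error by at most a constant. After the substitution of $r_0w$ for $w$, one obtains a real rational function $g_\nu$ with $g_\nu(0)=1$, $g_\nu(1)=\nu^m$, and

$$|g_\nu(w)-\nu^{s(r_0w)}|\le\frac{N^{-2m-2}}{2L},\qquad|w|\le1/\rho. \tag{17}$$

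The rational function

$$h_\nu(w)=\frac{1-g_\nu(w)-w(1-\nu^m)}{w(1-w)}$$

has no poles in $|w|\le1/\rho$. Its companion realization has $O(\log^2n)$ states and coefficients. Its eigenvalues are zero or reciprocals of poles.

The full filter pads its input with zeros to length $N$ and expands it in the real Fourier eigenbasis of $A$. It applies $h_\nu$ to each coordinate, transforms back, and keeps the first $k$ entries. This defines $\Phi,B,\Gamma$. Property 1) follows from the location of the poles, and 3) from the fast Fourier transform.

Finally, the function (9) is the leading block of the matrix with the eigenvectors of $A$ and the eigenvalues $g_\nu(w)$. By (17), it is within $N^{-2m-2}/(2L)$ of the leading block of $A^{s(r_0w)}$. Lemma 5 gives 2). ■

### C. Convergence

*Theorem 2:* With the filter of Lemma 7, the network (7), (8) is a compact solver of (1), and its maps $V,F,G$ are linear. It satisfies $E(t)\le n^C\rho^t$, and hence

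$$T(\varepsilon)\le\sqrt n\,(\log n)^C\log(1/\varepsilon),\qquad0<\varepsilon\le\tfrac14.$$

For every nondegenerate $y$, its equilibrium is locally exponentially stable, and the linearization has spectral radius less than $\rho$.

*Proof:* At an equilibrium, $\psi=\Phi\psi$. Thus, $\psi=0$, and $z=z^*$ by (3). This equilibrium depends continuously on $y$. If $y$ is nondegenerate, the units in $S$ have slope one and the others are strictly saturated. The network is therefore admissible.

Let $Z_t$ consist of the rows in $S$ of the derivative of $z_t$ with respect to the input step. The remaining rows vanish. Taking generating functions in the linearization of (7) gives

$$\sum_tZ_tw^t=\frac w{1-w}\,M(w)_{SS}^{-1}\,4^{-m}D_S.$$

With $Z_\infty=(D_SD_S^T)^{-1}D_S$, it follows that

$$\sum_t(Z_t-Z_\infty)w^t=\frac{wM(w)_{SS}^{-1}-M(1)_{SS}^{-1}}{1-w}\,4^{-m}D_S.$$

The singularity at $w=1$ is removable. By Lemma 7 and (16), the right-hand side is analytic on $|w|\le1/\rho$ and bounded by $n^C$ on the boundary circle. Cauchy's estimate gives $\|Z_t-Z_\infty\|\le n^C\rho^t$. The bound on $E(t)$ follows from $X_t-\Pi_S=-D_S^T(Z_t-Z_\infty)$. If $S$ is empty, the error is zero.

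Suppose that the linearization has an eigenvector $(z,\psi)$ with eigenvalue $1/w$, where $0<|w|\le1/\rho$. Then $z$ vanishes off $S$,

$$\psi=(1-w)(I-w\Phi)^{-1}Bz,\qquad M(w)_{SS}\,z_S=0.$$

Lemma 7 forces $z=0$ and $\psi=0$, which is a contradiction. ■

Theorem 2 is a local statement. Global convergence is obtained by a safeguard of the kind used for Anderson acceleration [21]. Add two scalar states $b\ge0$ and $r>0$. A *plain step* sets $z_{t+1}=P(z_t+4^{-m}Dx_t)$ and $\psi_{t+1}=0$. Each iteration follows one of three rules.

1) If $\|\Gamma\psi_t\|^2<b$, apply (7) and subtract $\|\Gamma\psi_t\|^2$ from $b$.
2) If $0<b\le\|\Gamma\psi_t\|^2$, take a plain step, set $b=0$, and halve $r$.
3) If $b=0$, take a plain step. If $\|z_{t+1}-z_t\|\le r$, also set $b=r$.

*Theorem 3:* The safeguarded network is a compact solver with the same function $E(t)$ as in Theorem 2. For every $y$ and every initial state with $b\ge0$ and $r>0$, its output converges to $x^*$. If $y$ is nondegenerate, then

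$$\limsup_{t\to\infty}\|x_t-x^*\|^{1/t}\le1-n^{-1/2}(\log n)^{-C}.$$

*Proof:* Take $\xi^*(y)=(z^*,0,1,1)$. Only rule 1) applies near this point. The maps $V,F,G$ are polynomial there, and the step response is unchanged.

The map $z\mapsto P(Wz+4^{-m}Dy)$ is a contraction with fixed point $z^*$. Every run of rule 3) therefore ends. If rule 2) is used finitely often, then eventually only rule 1) is used, and $\sum_t\|\Gamma\psi_t\|^2$ is finite. If rule 2) is used infinitely often, then $r\to0$, and $b\le r$ after its first use.

In both cases, $z_t$ follows a contraction with perturbations that tend to zero. Hence, $z_t\to z^*$. Since $\Phi$ is stable, $\psi_t\to0$ as well.

Now let $y$ be nondegenerate. At the end of a run of rule 3), one has $\psi=0$, $b=r$, and $\|z-z^*\|\le r/(1-\|W\|)$. For small $r$, Theorem 2 shows that the trajectory of (7) from this point satisfies

$$\sum_t\|\Gamma\psi_t\|^2\le C'r^2<r$$

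where $C'$ depends on $n$ and $y$ but not on $r$. Rule 2) is then never used again. Thus, it is used only finitely often, and the trajectory eventually follows the linearization of (7). Theorem 2 and (16) give the stated rate. ■

## V. Extension to Other Problems

The FLSA adds $\lambda_1\|x\|_1$ to (1) with $m=1$. Its solution is obtained by soft thresholding the solution of (1) at level $\lambda_1$ [1]. This can be done with $n$ further saturating units at the output, so that the total is $2n-1$, as in [4]. Soft thresholding is nonexpansive. The global convergence and the asymptotic rate of Theorem 3 therefore carry over to the FLSA. Theorem 1 is not claimed for networks that use all $2n-1$ units freely inside the loop.

For a weighted penalty $\lambda\sum_i\omega_i|(Dx)_i|$ with $\omega_i>0$, the $i$th unit clips at $\lambda\omega_i$. Theorems 1–3 remain valid, with $y_0=\lambda D^T\omega$ in Section III. The filter and the bounds on the settling time do not depend on the weights.

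The improvement over $\sqrt\kappa$ does not extend to arbitrary matrices $D$. To see this, choose a square $D$ with $(DD^T)^{-1}=I+9\,\mathbf 1\mathbf 1^T$, so that $\kappa=9k+1$. Any two of the vectors $a_i$ in the proof of Theorem 1 make an angle with cosine $0.9$. That proof then gives $T(1/4)+1\ge\sqrt{k/7}$, which has order $\sqrt\kappa$, for every compact solver.

## VI. Complexity of the Neural Solution

The network (7) has $k$ saturating units and $O(n\log^2n)$ linear states. One iteration costs $O(n\log^2n)$ operations. It consists of two fast Fourier transforms, $N$ independent scalar filters, and one projected gradient step. The filter is designed once for each pair $(n,m)$, and serves all inputs and all values of $\lambda$.

The following table compares networks with $k$ saturating units. Logarithmic factors are omitted from the settling times.

| Network | States | Small-signal settling time |
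|---|---|---|
| Euler iteration of (2) [4] | $k$ | $n^{2m}$ |
| Momentum or ADMM, known guarantees [5], [6] | $O(n)$ | $n^m$ |
| Network (7), Theorem 2 | $O(n\log^2n)$ | $n^{1/2}$ |
| Any compact solver, Theorem 1 | unrestricted | at least $n^{1/2}$ |

These bounds are asymptotic and assume exact arithmetic. The exponent of the logarithm has not been optimized, and no numerical experiments are reported.

## VII. Conclusion

For every fixed order of differences, the optimal small-signal settling time of a compact solver was shown to be $\sqrt n$, up to a polylogarithmic factor. The lower bound arises because the network must detect whether any one of linearly many units is saturated. The upper bound arises because complex powers of the Laplacian have invertible principal submatrices well beyond the range that the condition number guarantees.

It remains open whether the logarithmic gap can be closed, and whether linear circuitry around $k$ saturating units can reach the same speed from a distant initial state. The effect of a small surplus of saturating units on the lower bound is also unknown.
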